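# One Layer at a Time: A Short Proof of the Global Minima of Linear Conditional and Hierarchical Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior collapse occurs when a variational autoencoder (VAE) learns latent coordinates that carry no information about the data. Dang, Tran, Nguyen and Ho (2024) located this phenomenon in the linear conditional VAE and the linear two-latent hierarchical VAE by computing the global minima of both models. Their proofs solve coupled matrix gradient equations. The hierarchical case also needs a commutation argument and a comparison of several branches of critical points. We give a shorter, self-contained proof without these steps. The conditional loss is the loss of a standard VAE on a regression residual, plus two squares. The hierarchical loss is the loss of a standard VAE on the first latent, plus a ridge regression, and its three regimes follow from the sign of one scalar derivative. The argument describes all global minimizers, for all layer widths, including the cases of singular data and repeated eigenvalues.

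## 1 Introduction

A variational autoencoder (Kingma & Welling, 2014) trains an encoder and a decoder by maximizing the evidence lower bound (ELBO). The ELBO rewards reconstruction and penalizes the divergence of the encoder from a prior. When the penalty outweighs the reward, some latent coordinates follow the prior regardless of the input. This is *posterior collapse*. In linear models it can be read off from the global minima, which are known for the standard VAE (Lucas et al., 2019; Wang & Ziyin, 2022).

Dang et al. (2024) extended this analysis to the conditional VAE (CVAE) and the Markovian hierarchical VAE (MHVAE) with two latents. These are their main results, Theorems 2 and 3. Their Theorem 1 treats a standard VAE with a fixed encoder variance. Each of their proofs starts afresh from the stationarity equations of the model at hand.

**Contribution:** We solve the one-latent problem once, for an arbitrary input, and record its optimal value along with its minimizers. Both larger models then reduce to it. Our theorems are numbered as in Dang et al. (2024).

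1. We derive the minima of the standard VAE, with learnable or fixed variance, from a ridge regression bound with an exact equality case (Section 3).
2. We obtain the CVAE theorem from one orthogonal decomposition (Section 4.1).
3. We obtain the MHVAE theorem by replacing the top layer with its optimal value (Section 4.2).

The appendix contains the complete proofs. They use only basic linear algebra, compactness and one-variable calculus. In particular, we prove the one classical trace inequality that we need.

**Notation:** All data have finite second moments. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $|\Sigma|$ for the determinant, and $a_+=\max(a,0)$. Eigenvalues and singular values are listed in non-increasing order. Nonnegative lists are continued by zeros when needed.

An *ordered eigenbasis* of a symmetric matrix $K$ is an orthogonal matrix $P$ such that $P^\top KP$ is diagonal with non-increasing entries. The possible left factors in a singular value decomposition (SVD) $G=P\Gamma Q^\top$ are exactly the ordered eigenbases of $GG^\top$. The possible right factors are those of $G^\top G$. We say that $G$ is *aligned with* $K$ if it has an SVD whose left factor is an ordered eigenbasis of $K$.

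For $x\in\mathbb R^{D_0}$, write $A=\mathbb E(xx^\top)=P_A\Phi P_A^\top$, where the diagonal matrix $\Phi$ holds the $d_0$ positive eigenvalues. Put
$$\tilde x=\Phi^{-1/2}P_A^\top x,\qquad Z=\mathbb E(x\tilde x^\top)=P_A\Phi^{1/2}.$$
Then $\mathbb E(\tilde x\tilde x^\top)=I$, $x=Z\tilde x$ almost surely, and $Z$ has full column rank. The singular values of $Z$ are denoted by $\theta_i$. For an output $y$ with $\mathbb E(yy^\top)=P_B\Psi P_B^\top$, the same construction gives $y=D\tilde y$ with $D=P_B\Psi^{1/2}$.

## 2 Background on Linear Variational Autoencoders

Each decoder below is Gaussian with a linear mean and covariance $\eta_{\rm dec}^2I$. The top latent has prior $\mathcal N(0,\eta_{\rm enc}^2I)$, and $c=\eta_{\rm dec}/\eta_{\rm enc}$. These constants and the weights $\beta,\beta_1,\beta_2$ of the Kullback–Leibler terms are positive. The encoder noises are independent of each other and of the data.

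We scale the weighted negative ELBO by $2\eta_{\rm dec}^2$ and omit additive constants. Averaging over the noises in (1)–(3) gives the losses of Dang et al. (2024), up to the factor $\eta_{\rm dec}^2$ and such constants.

**Variational Autoencoder:** The latent is $z=Wx+\xi\in\mathbb R^{d_1}$ with $\xi\sim\mathcal N(0,\Sigma)$, and
$$\mathcal L_{\rm VAE}=\mathbb E\|Uz-x\|^2+\beta c^2\,\mathbb E\|z\|^2-\beta\eta_{\rm dec}^2\log|\Sigma|.\tag{1}$$

**Conditional Variational Autoencoder:** This model generates $y$ given $x$ (Sohn et al., 2015). The latent is $z=W_1x+W_2y+\xi\in\mathbb R^{d_1}$, and
$$\mathcal L_{\rm CVAE}=\mathbb E\|U_1z+U_2x-y\|^2+\beta c^2\,\mathbb E\|z\|^2-\beta\eta_{\rm dec}^2\log|\Sigma|.\tag{2}$$

**Hierarchical Variational Autoencoder:** The latents are $z_1=W_1x+\xi_1\in\mathbb R^{d_1}$ and $z_2=W_2z_1+\xi_2\in\mathbb R^{d_2}$, with $\xi_j\sim\mathcal N(0,\Sigma_j)$. The variance $\Sigma_1=\sigma_1^2I$ is fixed, with $\sigma_1>0$, and
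$$\mathcal L_{\rm HVAE}=\mathbb E\|U_1z_1-x\|^2+\beta_1\mathbb E\|U_2z_2-z_1\|^2+\beta_2c^2\,\mathbb E\|z_2\|^2-\beta_2\eta_{\rm dec}^2\log|\Sigma_2|.\tag{3}$$

A learnable variance ranges over all positive definite matrices. Remark 1 covers the restriction to diagonal ones.

## 3 Linear VAE with one latent

Let $u\in\mathbb R^n$ be any input with $\mathbb E(uu^\top)=K$, and let $z=Wu+\xi\in\mathbb R^k$. For $\tau>0$ and $\kappa=\tau/\eta_{\rm enc}^2$, define
$$\begin{aligned}F_K(U,W,\Sigma)&=\mathbb E\|Uz-u\|^2+\kappa\,\mathbb E\|z\|^2-\tau\log|\Sigma|\\&=\|UWK^{1/2}-K^{1/2}\|^2+\kappa\|WK^{1/2}\|^2+\operatorname{tr}(N\Sigma)-\tau\log|\Sigma|,\end{aligned}\tag{4}$$
where $N=U^\top U+\kappa I$. The loss (1) is the case $K=A$, $\tau=\beta\eta_{\rm dec}^2$. The optimal value of (4) involves the function
$$\varphi(p)=\begin{cases}p,&0\le p\le\tau,\\ \tau+\tau\log(p/\tau),&p>\tau,\end{cases}$$
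whose derivative for $p>0$ is $\min\{1,\tau/p\}$.

**Proposition 1 (Learnable $\Sigma$).** *Let $p_i$ be the eigenvalues of $K\succeq0$. Then*
$$\min F_K=k\tau(1-\log\eta_{\rm enc}^2)+\sum_{i\le k}\varphi(p_i)+\sum_{i>k}p_i.\tag{5}$$
*The minimizers are exactly the triples with*
$$U=P\Omega Q^\top,\qquad WK=N^{-1}U^\top K,\qquad \Sigma=\tau N^{-1},$$
*where $P$ is an ordered eigenbasis of $K$, $Q$ is orthogonal, and $\Omega$ is rectangular diagonal with entries $\omega_i=\sqrt{(p_i-\tau)_+}/\eta_{\rm enc}$.*

This solution is known (see Section 5), and we prove it in Appendix A.2. What matters for the hierarchical model is that the value (5) depends on the input only through its eigenvalues, with one term for each.

**Remark 1.** The choice $Q=I$ makes $\Sigma$ diagonal, both here and in Theorems 2 and 3. Requiring a diagonal variance therefore leaves the minimum unchanged. It selects those listed minimizers whose variance is diagonal.

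At such a minimizer $U^\top U$ is diagonal, so $U$ has exactly $k-\operatorname{rank}U$ zero columns. The corresponding latent coordinates have posterior mean $0$ and variance $\tau/\kappa=\eta_{\rm enc}^2$, so they collapse. The other coordinates have smaller variance and do not.

The same tools handle a fixed variance.

**Theorem 1 (Unlearnable $\Sigma$).** *Fix a diagonal $\Sigma\succ0$, and let $\sigma_1'^2\le\dots\le\sigma_{d_1}'^2$ be its entries in non-decreasing order. Put $\kappa=\beta c^2$. The minimizers of $\mathcal L_{\rm VAE}$ are exactly the pairs with*
$$U=R\Omega T^\top,\qquad WZ=T\Lambda S^\top.$$
*Here $Z=R\Theta S^\top$ is an SVD, $T$ is orthogonal with $T^\top\Sigma T=\operatorname{diag}(\sigma_i'^2)$, and $\Omega,\Lambda$ are rectangular diagonal with entries*
$$\omega_i=\sqrt{\frac{\sqrt\kappa}{\sigma_i'}\big(\theta_i-\sqrt\kappa\,\sigma_i'\big)_+},\qquad \lambda_i=\sqrt{\frac{\sigma_i'}{\sqrt\kappa}\big(\theta_i-\sqrt\kappa\,\sigma_i'\big)_+}.$$

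The proof is in Appendix A.3. The next section does not depend on this theorem.

## 4 From one latent to Conditional and Hierarchical VAE

### 4.1 Conditional VAE

Let $M=\mathbb E(\tilde x\tilde y^\top)$. The residual of the least-squares regression of $y$ on $x$, and its second moment, are
$$r=y-DM^\top\tilde x,\qquad E=\mathbb E(rr^\top)=D(I-M^\top M)D^\top.$$

**Theorem 2 (Learnable $\Sigma$).** *Let $\mu_i$ be the eigenvalues of $E$. Put $\tau=\beta\eta_{\rm dec}^2$, $\kappa=\beta c^2$ and $N=U_1^\top U_1+\kappa I$. The minimum of $\mathcal L_{\rm CVAE}$ is attained, and the minimizers are exactly the tuples with*
$$U_1=P\Omega Q^\top,\qquad \Sigma=\tau N^{-1}=Q\operatorname{diag}(\sigma_i'^2)Q^\top,$$
$$U_2Z=DM^\top,\qquad W_2D(I-M^\top M)=N^{-1}U_1^\top D(I-M^\top M),\qquad W_1Z=-W_2DM^\top.$$
*Here $P$ is an ordered eigenbasis of $E$, $Q$ is orthogonal, $\Omega$ is rectangular diagonal with entries $\omega_i$, and*
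$$\omega_i=\frac{\sqrt{(\mu_i-\beta\eta_{\rm dec}^2)_+}}{\eta_{\rm enc}},\qquad \sigma_i'=\begin{cases}\sqrt\beta\,\eta_{\rm enc}\eta_{\rm dec}/\sqrt{\mu_i},&\mu_i\ge\beta\eta_{\rm dec}^2,\\ \eta_{\rm enc},&\mu_i<\beta\eta_{\rm dec}^2.\end{cases}$$

The proof is in Appendix B. Because $r$ is orthogonal to $x$, the loss equals $F_E(U_1,W_2,\Sigma)$ plus two squares, which $W_1$ and $U_2$ can always set to zero. The optimal latent thus encodes only the residual. This explains why correlation between $x$ and $y$ promotes collapse: it leaves less to encode.

### 4.2 Markovian Hierarchical VAE

For this model, put
$$\tau=\frac{\beta_2}{\beta_1}\eta_{\rm dec}^2,\qquad \kappa=\frac{\beta_2}{\beta_1}c^2,\qquad a_i=\frac{\sigma_1\theta_i}{\sqrt{\beta_1}},$$
and for $1\le i\le d_1$ define
$$t_i^*=\begin{cases}\max\{\sigma_1^2,\ a_i,\ a_i^2/\tau\},&i\le d_2,\\ \max\{\sigma_1^2,\ a_i\},&i>d_2.\end{cases}\tag{6}$$
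These numbers will be the eigenvalues of $\mathbb E(z_1z_1^\top)$ at the optimum.

**Theorem 3 (Unlearnable isotropic $\Sigma_1$, learnable $\Sigma_2$).** *Let $d_0,d_1,d_2$ be arbitrary, and write $V_1=W_1Z$. The minimum of $\mathcal L_{\rm HVAE}$ is attained, and the minimizers are exactly the tuples with*
$$V_1=P\Lambda S^\top,\qquad U_1=ZV_1^\top(V_1V_1^\top+\sigma_1^2I)^{-1},$$
$$U_2=P\Omega Q^\top,\qquad W_2=U_2^\top(U_2U_2^\top+\kappa I)^{-1},\qquad \Sigma_2=\tau(U_2^\top U_2+\kappa I)^{-1}.$$
*Here $Z=R\Theta S^\top$ is an SVD, $P$ and $Q$ are orthogonal, and $\Lambda\in\mathbb R^{d_1\times d_0}$ and $\Omega\in\mathbb R^{d_1\times d_2}$ are rectangular diagonal with entries*
$$\lambda_i=\sqrt{t_i^*-\sigma_1^2},\qquad \omega_i=\frac{\sqrt{(t_i^*-\tau)_+}}{\eta_{\rm enc}}.$$

Dang et al. (2024) state the result for $d_0\ge d_1=d_2$ in three cases, and list other widths in their appendix. To recover the three cases, note that $a_i$ is the geometric mean of $\tau$ and $a_i^2/\tau=\sigma_1^2\theta_i^2/(\beta_2\eta_{\rm dec}^2)$, and so lies between them.

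a) If $\theta_i^2\ge\frac{\beta_2\eta_{\rm dec}^2}{\sigma_1^2}\max\{\sigma_1^2,\tau\}$, then $t_i^*=a_i^2/\tau$. Hence
$$\lambda_i=\frac{\sigma_1}{\sqrt{\beta_2}\,\eta_{\rm dec}}\sqrt{\theta_i^2-\beta_2\eta_{\rm dec}^2},\qquad \omega_i=\sqrt{\frac{\sigma_1^2\theta_i^2}{\beta_2\eta_{\rm enc}^2\eta_{\rm dec}^2}-\frac{\beta_2}{\beta_1}c^2}.$$

b) If that inequality fails and $\sigma_1^2\ge\tau$, then $t_i^*=\sigma_1^2$. Hence
$$\lambda_i=0,\qquad \omega_i=\sqrt{\sigma_1^2-\tau}\,/\,\eta_{\rm enc}.$$

c) If it fails and $\sigma_1^2<\tau$, then $t_i^*=\max\{\sigma_1^2,a_i\}<\tau$. Hence
$$\lambda_i=\sqrt{\frac{\sigma_1}{\sqrt{\beta_1}}\big(\theta_i-\sqrt{\beta_1}\,\sigma_1\big)_+},\qquad \omega_i=0.$$

The proof of Theorem 3 is in Appendix C. The last three terms of (3) are exactly $\beta_1F_C(U_2,W_2,\Sigma_2)$ with $C=\mathbb E(z_1z_1^\top)$. Proposition 1 therefore solves the top layer for every first encoder, optimal or not. The matrices $V_1$ and $U_2$ share the factor $P$ because the top layer learns the principal directions of its own input.

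**Remark 2.** Our statements correct a few misprints in Dang et al. (2024). Their printed Theorem 3 has $c^2$ in place of $\kappa=c^2\beta_2/\beta_1$ in the formulas for $W_2$ and $\Sigma_2$. It also omits the square root in case b), and has $R$ in place of $S$ in $V_1$. The calculations in their appendix agree with the version above. In their Theorem 2, our $M$ is called $Z$ and is printed as $\mathbb E(\tilde y\tilde x^\top)$, although its stated size and its use require the transpose.

### 4.3 Comparison with the original proofs

Both approaches use whitening, the ridge regression formula and a trace inequality. Table 1 lists the differences. In addition, an argument through critical points needs to know that a minimizer exists. Our lower bounds hold at every parameter value, so they also prove existence.

| Step | Dang et al. (2024) | This paper |
|---|---|---|
| CVAE | Four coupled matrix gradient equations, then back-substitution | The identity (7) |
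| MHVAE, matrix part | Four coupled matrix gradient equations, commutation of $V_1V_1^\top$ with $U_2U_2^\top$, and a relation between their spectra | Proposition 1 and Lemma 2, each applied once |
| MHVAE, scalar part | Two variables, with two branches and three subcases to compare | The sign of one derivative |
| Other widths | Five further cases | The same proof |
| Trace inequality and its equality case | Cited | Proved (Lemma 1) |

*Table 1: The steps of the two proofs.*

## 5 Related works

**Posterior collapse:** Theorems 1–3 are due to Dang et al. (2024), whose proofs of Theorems 2 and 3 are the only earlier ones we know. Proposition 1 is the probabilistic PCA solution of Tipping & Bishop (1999) in VAE form. Versions of it appear in Lucas et al. (2019), Wang & Ziyin (2022), and Theorem 4 of Dang et al. (2024). Wang & Ziyin also substitute an inner optimal value into an outer problem, in their case to find the encoder variance. Bao et al. (2020) study a non-uniformly regularized autoencoder close to the setting of Theorem 1. Li (2026) and Doutsas & Figliuzzi (2026) derive collapse thresholds for broader model classes, but their results concern local stability.

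**Linear models:** Lemma 1 is the trace inequality of von Neumann (1937) and Fan (1949) for symmetric matrices, with the equality case of Theobald (1975). Its proof by compactness and plane rotations is a standard argument. Removing covariates by regression goes back to Frisch & Waugh (1933). Malik & Michoel (2020) treat a relative of probabilistic PCA with known covariates. The picture of an MHVAE as a stack of VAEs is described by Luo (2022). Our contribution is to use the residual and the stack as exact reductions of the two losses, in place of the stationarity analysis.

## 6 Concluding Remarks

The minima of the linear CVAE and MHVAE follow from the one-latent problem once its input is identified. That input is the regression residual in the first model and the first latent in the second. In both, the top latent encodes the leading eigendirections of its input whose eigenvalues exceed $\tau$, up to its width. Like the original theorems, these results concern global minima of linear models and do not address training dynamics.

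## References

- X. Bao, J. Lucas, S. Sachdeva and R. Grosse. Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*, 2020. arXiv:2007.06731.
- H. Dang, T. Tran, T. Nguyen and N. Ho. Beyond vanilla variational autoencoders: Detecting posterior collapse in conditional and hierarchical variational autoencoders. *ICLR*, 2024. arXiv:2306.05023.
- D. Doutsas and B. Figliuzzi. Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse. arXiv:2612.25602, 2026.
- K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Nat. Acad. Sci. USA* 35:652–655, 1949.
- R. Frisch and F. V. Waugh. Partial time regressions as compared with individual trends. *Econometrica* 1:387–401, 1933.
- D. P. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- Z. Li. Residual spectral instabilities in representation learning. arXiv:2610.11257, 2026.
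- J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019. arXiv:1911.02469.
- C. Luo. Understanding diffusion models: A unified perspective. arXiv:2208.11970, 2022.
- M. A. Malik and T. Michoel. Restricted maximum-likelihood method for learning latent variance components in gene expression data with known and unknown confounders. arXiv:2005.02921, 2020.
- K. Sohn, H. Lee and X. Yan. Learning structured output representation using deep conditional generative models. *NeurIPS*, 2015.
- C. M. Theobald. An inequality for the trace of the product of two symmetric matrices. *Math. Proc. Cambridge Philos. Soc.* 77:265–267, 1975.
- M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *J. Roy. Statist. Soc. B* 61:611–622, 1999.
- J. von Neumann. Some matrix-inequalities and metrization of matric-space. *Tomsk Univ. Rev.* 1:286–300, 1937.
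- Z. Wang and L. Ziyin. Posterior collapse of a linear latent variable model. *NeurIPS*, 2022. arXiv:2205.04009.

# Appendix

## A Proofs for Standard VAE

### A.1 A ridge regression bound

**Lemma 1.** *Let $K$ and $B$ be symmetric $n\times n$ matrices with eigenvalues $p_i$ and $b_i$. Then $\operatorname{tr}(KB)\le\sum_i p_ib_i$, with equality if and only if $K$ and $B$ have a common ordered eigenbasis.*

*Proof.* A common ordered eigenbasis gives the value $\sum_ip_ib_i$. The symmetric matrices with eigenvalues $b_i$ form a compact set. It therefore suffices to find a common ordered eigenbasis whenever $B$ maximizes $\operatorname{tr}(KB)$ over this set.

Put $q(v)=v^\top Kv$ and write $B=\sum_ib_iv_iv_i^\top$ with orthonormal $v_i$, so that $\operatorname{tr}(KB)=\sum_ib_iq(v_i)$. Inside each eigenspace of $B$, choose the $v_i$ to diagonalize the restriction of $q$ in non-increasing order.

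If $b_i>b_j$, rotate $v_i$ and $v_j$ in their plane, moving $v_i$ to any unit vector $v$ of that plane. The sum $q(v_i)+q(v_j)$ is preserved, so the trace changes by $(b_i-b_j)(q(v)-q(v_i))$. Hence $v_i$ maximizes $q$ on the unit circle of the plane. This gives $v_i^\top Kv_j=0$ and $q(v_i)\ge q(v_j)$. Thus $(v_1,\dots,v_n)$ is an ordered eigenbasis of $K$ as well. ∎

**Lemma 2.** *Let $G\in\mathbb R^{n\times k}$ have singular values $g_i$, let $Y\in\mathbb R^{n\times m}$, and let $p_i$ be the eigenvalues of $YY^\top$. For every $\gamma>0$ and $X\in\mathbb R^{k\times m}$,*
$$\|GX-Y\|^2+\gamma\|X\|^2\ \ge\ \sum_{i=1}^n\frac{\gamma p_i}{g_i^2+\gamma}.$$
*Equality holds if and only if $X=(G^\top G+\gamma I)^{-1}G^\top Y$ and $G$ is aligned with $YY^\top$.*

*Proof.* Put $N=G^\top G+\gamma I$. Since $I-GN^{-1}G^\top=\gamma(GG^\top+\gamma I)^{-1}$, completing the square turns the left side into
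$$\|N^{1/2}(X-N^{-1}G^\top Y)\|^2+\gamma\operatorname{tr}\big(YY^\top(GG^\top+\gamma I)^{-1}\big).$$
Apply Lemma 1 to $YY^\top$ and $-(GG^\top+\gamma I)^{-1}$. The latter has the same ordered eigenbases as $GG^\top$. ∎

The next observation lets us choose compatible SVDs when singular values repeat.

**Lemma 3.** *Let $G$, with singular values $g_i$, be aligned with $K$, with eigenvalues $p_i$. Suppose that $g_i=g_j>0$ implies $p_i=p_j$. Then every ordered eigenbasis of $G^\top G$ is the right factor of an SVD of $G$ whose left factor is an ordered eigenbasis of $K$.*

*Proof.* Let $P$ be a left factor given by the alignment, and let $P'$ be the left factor of any SVD with the prescribed right factor. By hypothesis, $K$ acts as the scalar $p_i$ on the eigenspace of $GG^\top$ for $g_i^2>0$. So the first $\operatorname{rank}G$ columns of $P'$ are eigenvectors of $K$ for $p_1,p_2,\dots$, and they span the range of $G$. Replace the other columns of $P'$ by those of $P$. This gives an ordered eigenbasis of $K$ and leaves the product unchanged. ∎

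### A.2 Learnable encoder variance

*Proof of Proposition 1.* Let $\nu_1,\dots,\nu_k>0$ be the eigenvalues of $N^{1/2}\Sigma N^{1/2}/\tau$. Since $\nu-\log\nu\ge1$ with equality only at $\nu=1$,
$$\operatorname{tr}(N\Sigma)-\tau\log|\Sigma|=\tau\sum_{j}(\nu_j-\log\nu_j)+\tau\log|N/\tau|\ \ge\ k\tau+\tau\log|N/\tau|,$$
with equality exactly when $\Sigma=\tau N^{-1}$.

Let $\omega_i$ be the singular values of an arbitrary $U$, and put $s_i=\eta_{\rm enc}^2(\omega_i^2+\kappa)\ge\tau$. Apply Lemma 2 to the first two terms of (4), with $G=U$, $X=WK^{1/2}$, $Y=K^{1/2}$ and $\gamma=\kappa$. Adding the two bounds gives
$$F_K\ \ge\ k\tau(1-\log\eta_{\rm enc}^2)+\sum_{i\le k}\tau\Big(\frac{p_i}{s_i}+\log\frac{s_i}{\tau}\Big)+\sum_{i>k}p_i.$$
Equality holds exactly when $\Sigma=\tau N^{-1}$, $U$ is aligned with $K$, and $(W-N^{-1}U^\top)K^{1/2}=0$. The last condition is equivalent to $WK=N^{-1}U^\top K$.

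The $i$-th term of the first sum has derivative $\tau(s_i-p_i)/s_i^2$. Its unique minimizer on $[\tau,\infty)$ is $s_i=\max\{p_i,\tau\}$, where it equals $\varphi(p_i)$. This value of $s_i$ means $\omega_i^2=(p_i-\tau)_+/\eta_{\rm enc}^2$. These numbers are non-increasing and vanish for $i>n$, so the listed triples exist. They are exactly the triples that meet all the equality conditions. ∎

### A.3 Unlearnable encoder variance

*Proof of Theorem 1.* Since $Z$ has full column rank, $V=WZ$ ranges over all $d_1\times d_0$ matrices. Up to a constant, the loss is
$$\|UV-Z\|^2+\kappa\|V\|^2+\operatorname{tr}(U^\top U\Sigma).$$
Let $\omega_i$ be the singular values of $U$. Apply Lemma 2 to the first two terms, and Lemma 1 to the pair $U^\top U$, $-\Sigma$. This gives the lower bound
$$\sum_{i\le d_1}\Big(\frac{\kappa\theta_i^2}{\omega_i^2+\kappa}+\sigma_i'^2\omega_i^2\Big)+\sum_{i>d_1}\theta_i^2.$$
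The $i$-th bracket has its unique minimum at $\omega_i^2+\kappa=\max\{\kappa,\sqrt\kappa\,\theta_i/\sigma_i'\}$, which gives the stated $\omega_i$. These values are non-increasing and vanish for $i>d_0$. For $U=R\Omega T^\top$, the equality condition $V=(U^\top U+\kappa I)^{-1}U^\top Z$ reads $V=T\Lambda S^\top$, since $\omega_i\theta_i/(\omega_i^2+\kappa)=\lambda_i$. So the listed pairs attain the least value of the bound.

Conversely, a minimizer has these $\omega_i$ and meets every equality condition. In particular, $U$ is aligned with $ZZ^\top$, and $U^\top U$ shares an ordered eigenbasis $T$ with $-\Sigma$. If $\omega_i=\omega_j>0$, then $\theta_i/\sigma_i'=\theta_j/\sigma_j'$. This forces $\theta_i=\theta_j$, because the two sequences are sorted in opposite directions. Lemma 3 now gives $U=R\Omega T^\top$ for some SVD $Z=R\Theta S^\top$, and $V=T\Lambda S^\top$ follows as above. ∎

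## B Proof for Conditional VAE

*Proof of Theorem 2.* Put
$$H=W_1Z+W_2DM^\top,\qquad J=U_2Z-DM^\top,\qquad z'=W_2r+\xi.$$
Substituting $x=Z\tilde x$ and $y=r+DM^\top\tilde x$ gives
$$z=z'+H\tilde x,\qquad U_1z+U_2x-y=(U_1z'-r)+(U_1H+J)\tilde x.$$
We have $\mathbb E(r\tilde x^\top)=DM^\top-DM^\top=0$, and hence also $\mathbb E(z'\tilde x^\top)=0$. The cross terms in (2) therefore vanish, and
$$\mathcal L_{\rm CVAE}=F_E(U_1,W_2,\Sigma)+\|U_1H+J\|^2+\kappa\|H\|^2.\tag{7}$$

Since $Z$ has full column rank, for every $W_2$ there are $W_1$ and $U_2$ with $H=0$ and $J=0$. A tuple is therefore optimal exactly when $H=0$, $J=0$, and $(U_1,W_2,\Sigma)$ minimizes $F_E$.

The first two conditions are the stated equations for $W_1$ and $U_2$. Proposition 1 gives $U_1$ and $\Sigma$, with $\sigma_i'^2=\tau/(\omega_i^2+\kappa)=\tau\eta_{\rm enc}^2/\max\{\mu_i,\tau\}$. Its remaining condition is
$$(W_2-N^{-1}U_1^\top)D(I-M^\top M)D^\top=0.$$
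The last factor $D^\top$ has full row rank, so this is equivalent to the stated equation for $W_2$. ∎

## C Proof for Markovian Hierarchical VAE

*Proof of Theorem 3.* The matrix $V_1=W_1Z$ ranges over all $d_1\times d_0$ matrices. Let $\lambda_i$ be its singular values. The first latent has second moment $C=V_1V_1^\top+\sigma_1^2I$, with eigenvalues $t_i=\lambda_i^2+\sigma_1^2$ for $i\le d_1$. By (3) and (4),
$$\mathcal L_{\rm HVAE}=\|V_1^\top U_1^\top-Z^\top\|^2+\sigma_1^2\|U_1^\top\|^2+\beta_1F_C(U_2,W_2,\Sigma_2).$$

**Lower bound.** Apply Lemma 2 to the first two terms, with $G=V_1^\top$, $X=U_1^\top$, $Y=Z^\top$ and $\gamma=\sigma_1^2$. Apply Proposition 1 to the third, with $k=d_2$. Since $\sigma_1^2\theta_i^2=\beta_1a_i^2$, we get
$$\mathcal L_{\rm HVAE}\ \ge\ \beta_1d_2\tau(1-\log\eta_{\rm enc}^2)+\sum_{i>d_1}\theta_i^2+\beta_1\sum_{i\le d_1}h_i(t_i),\tag{8}$$
where $h_i(t)=a_i^2/t+\varphi(t)$ for $i\le d_2$, and $h_i(t)=a_i^2/t+t$ for $i>d_2$. Equality holds exactly when both of the following conditions hold:

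1. $U_1=ZV_1^\top C^{-1}$, and $V_1^\top$ is aligned with $Z^\top Z$.
2. $(U_2,W_2,\Sigma_2)$ minimizes $F_C$.

**Scalar minimization.** For $i\le d_2$,
$$t^2h_i'(t)=\min\{t^2,\tau t\}-a_i^2.$$
The right side is strictly increasing on $[0,\infty)$ and vanishes at $\max\{a_i,a_i^2/\tau\}$. For $i>d_2$ it is replaced by $t^2-a_i^2$, which vanishes at $a_i$. In both cases the unique minimizer of $h_i$ on $[\sigma_1^2,\infty)$ is the number $t_i^*$ in (6).

**The minimizers.** The $t_i^*$ are non-increasing and equal $\sigma_1^2$ for $i>d_0$. Each tuple listed in the theorem therefore has $C=P\operatorname{diag}(t_i^*)P^\top$ and $t_i=t_i^*$. It satisfies condition 1 by construction. It satisfies condition 2 by Proposition 1 and the identity
$$(U_2^\top U_2+\kappa I)^{-1}U_2^\top=U_2^\top(U_2U_2^\top+\kappa I)^{-1}.$$
So it attains the least value of the right side of (8), and is a global minimizer.

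Consequently, every global minimizer has $t_i=t_i^*$ and satisfies both conditions. Condition 1 gives $U_1$. Since $C$ is invertible, condition 2 and Proposition 1 give the stated $U_2$, $W_2$ and $\Sigma_2$, with $P$ an ordered eigenbasis of $C$, and hence of $V_1V_1^\top$.

Finally, (6) shows that $\theta_i>\theta_j$ and $t_j^*>\sigma_1^2$ imply $t_i^*>t_j^*$. So $\lambda_i=\lambda_j>0$ implies $\theta_i=\theta_j$. Lemma 3, applied to $V_1^\top$, gives $V_1=P\Lambda S^\top$ with the same $P$. Here $S$ is an ordered eigenbasis of $Z^\top Z$, that is, the right factor of an SVD of $Z$. ∎
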